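\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Hierarchical learning at all orders]{Hierarchical learning at all orders in two-layer neural networks of finite width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a two-layer network trained by population gradient flow on a high-dimensional single-index model with unknown link, the second layer moving faster than the first. Berthier, Montanari and Zhou predicted that the Hermite components of the link are learned one at a time. Gerbelot and Mourrat proved this for the constant and linear components at infinite width. We establish such a hierarchy at every degree when the width $2m$ is large but finite, the ratio of the two speeds is a large power of $m$, and the neurons start in antipodal pairs. If the initial output weights take $p$ equally frequent values, then for each $1\le n<p$ the component of degree $n$ is learned at time $m^{-1/(2n-1)}$, within a window of length at most $m^{-1/n}$, up to logarithmic factors. No regularization or noise is needed. For output weights drawn from a density and any fixed weight decay, we prove that a generic link is learned to arbitrary accuracy in a time that vanishes with the width. The first result rests on a blow-up theorem for a gradient flow built from orthogonal polynomials, and the second on an entropy production identity.
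\end{abstract}

\maketitle

\section{Introduction}
Networks trained by gradient methods tend to fit the simple features of their target first, and their loss curves show long plateaus separated by sharp drops. The Gaussian single-index model with an unknown link function is one of the simplest problems on which to seek a proof of this behaviour. The network must find a hidden direction and fit a function of one variable, and gradient flow does both at once. Guarantees for this problem usually separate the two tasks. They train the layers in different phases \cite{ABM22,BBSS,LOSW}, or replace the network by a single direction composed with a nonparametric link \cite{BBP,PS}.

Berthier, Montanari and Zhou \cite{BMZ} studied simultaneous training, with the second layer faster than the first by a factor $1/\eps$. After sending the dimension and the width to infinity, they derived a \emph{canonical learning order} by matched asymptotics. In it, the Hermite component of degree $n\ge2$ is learned at a time of order $\eps^{1/2n}$, within a window of order $\eps^{1/(n+1)}$. Gerbelot and Mourrat \cite{GM} proved the predictions for degrees $0$ and $1$. For degree $2$, they showed that a truncation of the dynamics initially follows an auxiliary flow in which the components already learned act as constraints. They left the analysis of that flow open. Their work raises two questions. Does joint training learn the nonlinear components at all? If so, does it learn them in order, and on which timescales?

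In this paper we answer both questions for networks of large finite width. Our starting point is that a finite network pays for the fluctuations of its output in the directions orthogonal to the hidden one. When the neurons start in antipodal pairs, this cost is exactly a quadratic penalty of strength $1/m$ on the output weights. If $\eps$ is a large enough negative power of $m$, the output weights are then determined by the overlaps with the hidden direction, and the overlaps move along a line without crossing. We use this structure to follow the trajectory through any number of plateaus.

Theorem \ref{thm:stair} gives the complete sequence of plateaus of the unregularized flow, with upper and lower bounds on each learning time that match up to logarithms. Theorem \ref{thm:generic} treats continuous initial laws, such as the Gaussian one, and shows that with weight decay a generic link is learned entirely. We know of no earlier proof of the full hierarchy for a jointly trained network with unknown link. The flow is that of \cite{BMZ,GM}, but the regime is different, since they let $m\to\infty$ before $\eps\to0$. We do not settle the conjecture of \cite{BMZ} in that order of limits. Remark \ref{rmk:bmz} relates the two sets of exponents.

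\section{Setting}
The input $x$ is a standard Gaussian vector in $\mathbb R^d$ and the target is $\varphi(\langle u_*,x\rangle)$, with $u_*\in\mathbb S^{d-1}$. The network, its risk and its training loss are
\[
f(x)=\frac1{2m}\sum_{i=1}^{2m}a_i\sigma(\langle u_i,x\rangle),\qquad
\mathcal R=\frac12\mathbb E\big(\varphi(\langle u_*,x\rangle)-f(x)\big)^2,\qquad
\mathcal L=\mathcal R+\tau\sum_{i=1}^{2m}\Big(\frac{a_i}{2m}\Big)^2,
\]
where $a_i\in\mathbb R$, $u_i\in\mathbb S^{d-1}$, and the weight decay $\tau\ge0$ is fixed. The parameters follow
\begin{equation}\label{eq:flow}
\eps\,\partial_ta_i=-2m\,\partial_{a_i}\mathcal L,\qquad
\partial_tu_i=-2m\,(I_d-u_iu_i^\top)\nabla_{u_i}\mathcal L .
\end{equation}
For $\tau=0$ this is the flow of \cite{BMZ,GM}. At time zero, $u_1,\dots,u_m$ are independent and uniform on the sphere, $u_{m+i}=-u_i$, and $a_{m+i}=a_i$.

Let $\sigma_k,\varphi_k$ be the coefficients of $\sigma,\varphi$ in the orthonormal Hermite basis. Put $U(s)=\sum_k\sigma_k^2s^k$ and $V_0(s)=\sum_k\sigma_k\varphi_ks^k$. Under Assumption 1 below these functions are smooth on $[-1,1]$, and
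\[
\mathcal R=\frac12\sum_k\varphi_k^2-\frac1{2m}\sum_ia_iV_0(\langle u_i,u_*\rangle)+\frac1{8m^2}\sum_{i,j}a_ia_jU(\langle u_i,u_j\rangle).
\]
Hence the $a_i$ and the Gram matrix of $u_*,u_1,\dots,u_{2m}$ solve a smooth ODE that does not involve $d$ (compare \cite[Proposition 2]{BMZ}). As $d\to\infty$, they converge in probability, locally uniformly in time, to the solution for which $u_*,u_1(0),\dots,u_m(0)$ are orthonormal. All our statements concern this solution.

For $i\le m$, reflect all vectors across $u_i(0)^\perp$ and exchange neurons $i$ and $m+i$. This preserves both the loss and the initial condition. By uniqueness, $a_{m+i}=a_i$ at all times, and the two directions of the pair are $s_iu_*\pm(1-s_i^2)^{1/2}u_i(0)$ for some overlap $s_i$. Write a bar for the average over $i\le m$, and set $\mu_k=\ov{as^k}$. Substitution gives
\begin{equation}\label{eq:loss}
\mathcal L=\frac12\sum_{k\ge0}(\varphi_k-\sigma_k\mu_k)^2+\frac1{2m}\ov{a^2\omega(s)},\qquad
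\omega(s)=\tau+\frac{U(1)+U(2s^2-1)}2-U(s^2).
\end{equation}
The function $\omega$ is even, and $\omega(0)=\tau+\sum_{k\ge1}\sigma_{2k}^2$. Also $\omega\ge\tau$, because $\omega-\tau$ is the expected conditional variance of the mean activation of a pair given $\langle u_*,x\rangle$. With $V(s)=\sum_k\sigma_k(\varphi_k-\sigma_k\mu_k)s^k$, the flow \eqref{eq:flow} becomes
\begin{equation}\label{eq:red}
\eps\,\partial_ta_i=V(s_i)-\frac{\omega(s_i)}ma_i,\qquad
\partial_ts_i=(1-s_i^2)\Big(a_iV'(s_i)-\frac{a_i^2\omega'(s_i)}{2m}\Big),\qquad s_i(0)=0 .
\end{equation}
Deleting the terms in $\omega$ gives the system studied in \cite{GM}. Since $\partial_t\mathcal L\le-\ov{(\partial_ts)^2}$, we have
\begin{equation}\label{eq:diss}
\int_0^\infty\ov{(\partial_ts)^2}\,dt\le\mathcal L(0),\qquad \ov{s^2}(t)\le t\,\mathcal L(0).
\end{equation}
We measure progress by
\[
\mathcal D_n=\sum_{k<n}(\varphi_k-\sigma_k\mu_k)^2+\sum_{k\ge n}\sigma_k^2\mu_k^2+\frac1m\ov{a^2\omega(s)} .
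\]
This quantity bounds the squared $L^2$ distance from $f$ to the Hermite expansion of the target truncated to degrees less than $n$. The two are equal when $\tau=0$.

\medskip
\paragraph{\textbf{Notations}}
For a vector $y$ we write $\norm y=(\ov{y^2})^{1/2}$. We set $F[s,s']=(F(s')-F(s))/(s'-s)$, and a dot denotes a time derivative. The constants $c,C>0$ may change from line to line and never depend on $m$ or $\eps$. A \emph{polylog} is a fixed power of $\log m$. We always take $m$ large enough.

\section{Main results}
\paragraph{\textbf{Assumption 1}} There is a constant $K$ such that:
\begin{itemize}
\item $\sum_k\varphi_k^2<\infty$, $\sum_kk^j\sigma_k^2<\infty$ for every $j$, and $\sigma_1\sigma_2\varphi_1\ne0$;
\item $\norm{a(0)}\le K$, and any two of the numbers $a_i(0)$ are equal or differ by at least $m^{-K}$;
\item $m^{-K}\le\eps\le m^{-7}$.
\end{itemize}

\subsection{Learning the components in order}

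\begin{thm}\label{thm:stair}
Let Assumption 1 hold, with $\tau\ge0$. Fix $p\ge3$, and suppose that $\sigma_k\ne0$ for $0\le k<p$ and $\varphi_k\ne0$ for $1\le k<p$. Suppose that $a_1(0),\dots,a_m(0)$ take each of $p$ fixed distinct values exactly $m/p$ times. Then there are times $T_0^+<T_1^-<T_1^+<\dots<T_{p-1}^-<T_{p-1}^+$, with $T_0^+\le Cm\eps\log m$, such that the following holds.
\begin{enumerate}
\item[(a)] For $1\le n<p$,
\[
m^{-\frac1{2n-1}}\log^{-C}m\le T_n^-\le m^{-\frac1{2n-1}}\log^Cm,\qquad T_n^+-T_n^-\le m^{-\frac1n}\log^Cm .
\]
\item[(b)] For $1\le n<p$ and all $t\in[T_{n-1}^+,T_n^-]$,
\[
\mathcal D_n(t)\le\frac1{\log^2m},\qquad\Big|\mathcal R(t)-\frac12\sum_{k\ge n}\varphi_k^2\Big|\le\frac C{\log m}.
\]
\item[(c)] For all $t\ge T_{p-1}^+$,
\[
\mathcal R(t)\le\frac12\sum_{k\ge p}\varphi_k^2+\frac C{\log m},\qquad\mathcal D_p(t)\le\frac C{\log m}+C\sqrt t .
\]
\end{enumerate}
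\end{thm}

Thus the network passes through the successive Hermite truncations of the target. For $n\ge2$, each drop is polynomially shorter than the plateau before it. The number $p$ is arbitrary, and by (c) it is sharp: with $p$ initial values, exactly the degrees $0,\dots,p-1$ are learned in vanishing time.

\begin{rmk}
The proof only uses that $\omega$ is smooth, even and nonnegative, with $\omega(0)>0$. Taking $\omega\equiv1$, it also covers the infinite-width system of \cite{BMZ,GM} with a weight decay of strength $1/m$ added on $a$. That system does not involve any pairing of the neurons.
\end{rmk}

\begin{rmk}\label{rmk:bmz}
Stopping the training of a linear layer at time $t$ acts much like a ridge penalty, here of strength $\eps/t$ \cite{AKT}. Substituting $\eps/t$ for $1/m$ in $t=m^{-1/(2n-1)}$ and in $t=m^{-1/n}$ gives $t=\eps^{1/2n}$ and $t=\eps^{1/(n+1)}$. These are the time and the window predicted in \cite{BMZ}. This correspondence is heuristic and is not used below.
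\end{rmk}

\subsection{The idealized system at order $n$}
For $z=(z_1<\dots<z_p)$ and $k<p$, let $P_k$ be the monic orthogonal polynomial of degree $k$ for the uniform measure on these points, and let $h_k=\ov{P_k(z)^2}$. For $2\le n<p$, the plateau preceding degree $n$ is governed by
\begin{equation}\label{eq:ideal}
\dot z_i=b(z_i),\qquad b=QQ',\qquad Q=P_n+\frac{P_{n-1}}{h_{n-1}} .
\end{equation}
This is our counterpart of the auxiliary flow of \cite{GM}. The lower coefficients of $Q$ are the multipliers that preserve the components already learned. A \emph{$\delta$-solution} is a $C^1$ curve of ordered points such that, for all $i$,
\[
|\dot z_i-b(z_i)|\le\delta,\qquad\big|\partial_t\log(z_{i+1}-z_i)-b[z_i,z_{i+1}]\big|\le\delta .
\]

\begin{prop}[Blow-up at every order]\label{prop:blow}
Let $2\le n<p$. There are $B,C$ depending only on $p$ such that the following holds for large $N$, with $T=N^B$. Let $z$ be a $T^{-1}$-solution on $[0,t_{\rm end}]$. Suppose that at time zero $\norm z\le N$, $h_{n-1}\ge1/N$, and all gaps are at least $e^{-N}$. Then:
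\begin{enumerate}
\item[(a)] $1/h_{n-1}$ and $|\partial_t\log(z_{i+1}-z_i)|$ are at most $(N+\norm z)^C$;
\item[(b)] $t_{\rm end}\le T$;
\item[(c)] $h_n\ge T^{-2n}\norm z^{2n}$ whenever $\norm z\ge T$.
\end{enumerate}
In particular, every solution of \eqref{eq:ideal} blows up in finite time.
\end{prop}

\subsection{Learning the whole link function}
We now let all the initial output weights $a_1(0),\dots,a_m(0)$ differ. An i.i.d.\ sample from a law with bounded density and finite variance satisfies the second item of Assumption 1 with probability tending to one.

\begin{thm}\label{thm:generic}
Let $\tau>0$, and suppose that $0<|\sigma_k|\le Ce^{-ck}$ for all $k$. There is a set $\mathcal N$ of square-integrable link functions, depending only on $\sigma$ and $\tau$, with the following properties.
\begin{enumerate}
\item[(a)] $\mathcal N$ is meagre. It is null for every law under which the $\varphi_k$ are independent and have densities.
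\item[(b)] Let $\varphi\notin\mathcal N$, let Assumption 1 hold, and let $a_1(0),\dots,a_m(0)$ be distinct. For every $\alpha>0$ there is $\beta>0$ such that, for large $m$,
\[
\mathcal R(t)\le\mathcal L(t)\le\alpha\qquad\text{for all }t\ge m^{-\beta}.
\]
\end{enumerate}
\end{thm}

The activation $\sigma(x)=\sin(x+1)$ satisfies the hypotheses of both theorems.

\section{Further related works}
\paragraph{\textbf{Hierarchical learning}}
For multi-index targets, the plateaus found in \cite{ABM23,BBP} correspond to the discovery of new directions, and their lengths are powers of $d$. Here there is a single direction and the timescales do not depend on $d$. Zhou, Xu, Du and Fazel \cite{ZXDF} study a slightly modified gradient flow on sums of orthogonal neurons with known activation. They prove that the loss falls in three stages, for degrees $0$, $2$ and at least $4$. They also use symmetrized finite networks and mention the antipodal initialization, which is a standard device.

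\medskip
\paragraph{\textbf{Mean-field theory of neural networks}}
The global optimality theorem of \cite{CB} assumes that the flow converges and that the initial weights are sufficiently spread out. The second hypothesis fails here, since all overlaps start at zero. A full convergence analysis for a class of quartic links, with a fixed second layer, is given in \cite{MHDGM}.

\medskip
\paragraph{\textbf{The two-timescale regime}}
Eliminating the linear parameters is the variable projection method of \cite{GP}. Marion and Berthier \cite{MB} used a separation of timescales to prove convergence in a univariate problem. Barboni, Peyr\'e and Vialard \cite{BPV} study the mean-field flow of the reduced risk, and relate it to an ultra-fast diffusion when the ridge penalty vanishes. Takakura and Suzuki \cite{TS} add Langevin noise. Our reduced flow is of the same type, but it is noiseless and starts from features that are almost identical.

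\section{Outline of the proof}
This section is informal. After a short initial layer, the output weights minimize \eqref{eq:loss} given the overlaps, and all overlaps follow one velocity field on the line.

\subsection{Growth phases and bottlenecks}
Suppose that the degrees below $n$ have been learned and that the overlaps have size $\ell$. Up to constants, the next gain in the loss is
\[
mh_n+(\text{sum of the roots of }P_n)-\frac1{mh_{n-1}} .
\]
The three terms have sizes $m\ell^{2n}$, $\ell$ and $\ell^{2-2n}/m$. They balance at $\ell=m^{-1/(2n-1)}$. Away from this scale the overlaps follow the gradient of a homogeneous function, which is easy to control. At this scale they follow \eqref{eq:ideal}. That system has slow solutions with coinciding particles, in which groups of particles travel at constant speed.

To rule out slow motion we show that each root of $Q$ exerts a unit force, which must be carried by particles ahead of it. Since $p>n$, some group has more particles than roots, so its leading particle is too slow to carry a unit force alone. Two particles therefore lie ahead of the leading root of that group, and there they separate exponentially fast.

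\subsection{Entropy production}
With $m$ distinct particles, a few may leave the neighbourhood of the origin, and we argue differently. The mean logarithmic gap increases at a rate that controls the slope of the residual. It cannot increase by more than $C\log m$, which forces the total force on the particles to vanish on a plateau. The limit is then a critical point with finitely many parameters. It satisfies one extra equation, because most particles are still at the origin. For a generic link there is no such point.

\section{Proofs}
Let $I=[-1,1]$ if $\tau>0$. Otherwise let $I$ be a closed interval centred at $0$ on which $\omega\ge\omega(0)/2$. For $s\in I^m$, let $a^*$ minimize \eqref{eq:loss} in $a$, and let $V^*$ be the corresponding function $V$. Then $a_i^*=mV^*(s_i)/\omega(s_i)$. Define
\[
Z=V^*/\sqrt\omega,\qquad v(s)=m(1-s^2)Z(s)Z'(s).
\]
The following lemma is proved in Appendix \ref{app:B}.

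\begin{lem}\label{lem:slow}
Under Assumption 1 there is a time $t_0\le Cm\eps\log m$ at which $\max_i|s_i|\le m^{-4}$, and $|s_i-s_j|\ge m^{-C}$ for all pairs with $a_i(0)\ne a_j(0)$. For these pairs and for $t\ge t_0$, as long as $s$ stays in $I^m$,
\[
|a_i-a_i^*|+|\dot s_i-v(s_i)|+\big|\partial_t\log|s_i-s_j|-v[s_i,s_j]\big|\le Cm^{-2}.
\]
\end{lem}

In this section, unless we say otherwise, $a$, $V$, $\mu_k$ and $\mathcal D_n$ are evaluated at $a^*$. This changes $\mathcal L$ and $\mathcal D_n$ by $O(m^{-2})$. Since the loss is bounded, every derivative of $V$ is bounded, and $\mu_k=O(1)$ for each fixed $k$ with $\sigma_k\ne0$.

\subsection{Blow-up of the idealized system}
We use the notation of Lemma \ref{lem:id}. In particular $\gamma_1,\dots,\gamma_n$ are the roots of $Q$, $\Pi=\ov{Q^2}$, and $E=\Pi/2+\sum_j\gamma_j$. Step 1 below is a concavity argument in the manner of \cite{Lev}. Step 2 uses a monotone quantity in self-similar variables, in the manner of \cite{GK}.

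\begin{proof}[Proof of Proposition \ref{prop:blow}]
Here $c$ and $C$ depend only on $p$. Write $\ell=\norm z$ and $\delta=1/T$. Since $\norm b\ge\ov b=n$,
\begin{equation}\label{eq:Edot}
\dot E=\ov{b\dot z}\ge\norm{\dot z}(\norm{\dot z}-\delta)\ge\tfrac12\norm{\dot z}^2 .
\end{equation}
Thus $E\ge E(0)\ge-CN$. Lemma \ref{lem:id}(b) bounds $1/h_{n-1}$, and then $\Pi=h_n+1/h_{n-1}$, by $C(N+\ell^{2n})$. Each root is within $\Pi$ of a particle, so the coefficients of $b$ are polynomially bounded. This proves (a).

\smallskip
\emph{Step 1: a criterion for blow-up.}
All roots are at most $\sqrt p\,\ell$, so Lemma \ref{lem:id}(b) gives $\ell\dot\ell\ge2nE-C_0\ell$ with $C_0=2n^2\sqrt p$. Put $H=E-(C_0+1)\ell$. When $H\ge\ell$, we get $\dot\ell\ge2nH/\ell+C_0+2$, and \eqref{eq:Edot} gives $dE/d\ell\ge\dot\ell-1$. Hence $dH/d\ell\ge2nH/\ell$. If $H\ge\ell$ at a time when $\ell=\ell_0$, it follows that from then on
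\[
h_n\ge2H\ge\ell^{2n}/\ell_0^{2n-1},\qquad\dot\ell\ge(\ell/\ell_0)^{2n-1}.
\]
The solution therefore lasts for a further time of at most $\ell_0$.

Until the first such time we have $E\le C\ell$. Combining \eqref{eq:Edot} with $\ell\le N+(t\int_0^t\norm{\dot z}^2)^{1/2}$ gives
\begin{equation}\label{eq:lin}
\ell+|E|\le C(t+N).
\end{equation}
So (b) and (c) follow once we show that no solution has $H<\ell$ on all of $[0,N^{B-1}]$. Suppose there is one. We choose, in this order, a large $A$, a small $\kappa$, a much smaller $\xi$, then $B$, and finally $N$ large.

\smallskip
\emph{Step 2: the motion is almost uniform.}
By Lemma \ref{lem:id}(b),
\[
\frac d{dt}\Big(\frac Et-\frac{\ell^2}{2t^2}\Big)=\frac1t\,\ov{(b-z/t)(\dot z-z/t)}+\Big(n-\frac12\Big)\frac\Pi{t^2}\ge\frac{\norm{\dot z-z/t}^2-\delta^2}{2t}.
\]
By \eqref{eq:lin}, the integral of $\norm{\dot z-z/t}^2\,dt/t$ over $[N,N^{B-1}]$ is at most $C$. If $B$ is large, it is at most $\xi^4$ over some subinterval $[t_1,t_1^A]$.

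Let $[t,2t]\subset[t_1,t_1^A]$. On this interval $z/t$ varies by at most $\xi^2$, and at some time $\norm{b-z/t}\le C\xi^2$. At that time $\Pi\le C$ by Lemma \ref{lem:id}(c). Cut the particles into blocks at the gaps larger than $\xi^2t$. On each block, $b$ is constant up to $C\xi^2$. By Lemma \ref{lem:id}(d), the sum of $b/p$ over a block is within $C\xi^2$ of an integer. So $z/t$ is within $C\xi^2$ of the lattice $\frac1{p!}\mathbb Z^p$. By continuity the nearest lattice point $w$ does not depend on $t$, and
\begin{equation}\label{eq:w}
\norm{z/t-w}\le C\xi^2,\qquad\int_t^{2t}\norm{\dot z-w}^2\le C\xi^4t .
\end{equation}
The vector $w$ is nondecreasing, with $\ov w=n$ and $\norm w\le C$. We call its level sets \emph{groups}. The gaps between groups, which we call \emph{wide}, have length at least $ct$.

Call a time \emph{good} if $\norm{b-w}\le\xi$. By \eqref{eq:w}, the other times have measure at most $C\xi^2t$ in $[t,2t]$. Put $F_k^w=\frac1p\sum_{i>k}w_i$, a rational number with bounded denominator. At a good time $\Pi\le C$ and $|F_k-F_k^w|\le\xi$. Lemma \ref{lem:id}(d) then shows that, for each $k$, either $g_k\le C$ or $N_k=F_k^w$. In both cases $g_k|F_k-F_k^w|\le C$. Summing by parts, at good times we have
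\begin{equation}\label{eq:good}
E-\ov{zw}=\sum_kg_k(F_k-F_k^w)-\big(n-\tfrac12\big)\Pi=O(1).
\end{equation}

\smallskip
\emph{Step 3: the roots stay with their groups.}
We claim that
\begin{equation}\label{eq:Pi}
\Pi(t)\le\kappa t\qquad\text{for all }t\in[2t_1,t_1^A].
\end{equation}
Suppose this fails at $t$. Take a good time $t'\in[t-\xi t,t]$, and let $t''$ be the first later time at which $\Pi=\kappa t$. By \eqref{eq:w}, $\int_{t'}^{t''}(\norm b^2+\norm{\dot z}^2)\le C\xi t$. So $E$ and the particles move by at most $C\xi t$ on $[t',t'']$, and some root $\gamma_j$ must move by at least $c\kappa t$. As there are only $p$ particles, this root crosses an interval of length $c\kappa t$ that stays at distance $c\kappa t$ from all of them. Cauchy--Schwarz applied to $\ov{QQ_j}=1$ gives $\ov{Q_j^2}\ge1/\Pi\ge1/(\kappa t)$. By Lemma \ref{lem:id}(e), $|\dot\gamma_j|\le C\norm b\norm{\dot z}$ during the crossing. Hence $c\kappa t\le C\xi t$, a contradiction.

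By \eqref{eq:Pi}, no root ever reaches the midpoint of a wide gap. For these gaps $N_k$ is therefore constant, and it equals $F_k^w$ by looking at a good time. Since $F_k\ge N_k$, we obtain $\ov{(b-w)w}=\sum_k(w_{k+1}-w_k)(F_k-F_k^w)\ge0$. Therefore
\[
\tfrac12\big(\norm{\dot z-w}^2-\delta^2\big)\le\ov{(b-w)(\dot z-w)}\le\frac d{dt}(E-\ov{zw}).
\]
Put $t_2=t_1^A/8$. Integrating between two good times and using \eqref{eq:good}, we find
\begin{equation}\label{eq:hidden}
\int_{t_2}^{3t_2}\norm{\dot z-w}^2\,dt\le C .
\end{equation}

\smallskip
\emph{Step 4: a group with too few roots.}
Assign each root to the group next to it. Suppose a group $J$ has $p_J$ particles, $n_J$ roots and speed $w_J$. The identities $N_k=F_k^w$ give $w_J=pn_J/p_J$. Also $n_J\ge1$, since every particle is within $(p\Pi)^{1/2n}$ of a root. As $n<p$, we can fix a group with $n_J<p_J$. It satisfies $p_J\ge2$ and $w_J\le p-1$.

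Let $z_-<z_+$ be its two largest particles and $\gamma=\gamma_j$ its largest root. Put $g=z_+-z_-$ and $\varrho=z_+-\gamma$. Lemma \ref{lem:id}(a) and \eqref{eq:Pi} give $0<\varrho\le(p\Pi)^{1/2n}\le Ct^{1/4}$. In the identity $\ov{Q^2/(z-\gamma)}=1$, the groups ahead of $J$ contribute at most $C\kappa$. Thus
\begin{equation}\label{eq:front}
\frac1p\sum_{\gamma<z_i\le z_+}\frac{Q(z_i)^2}{z_i-\gamma}\ge1-C\kappa .
\end{equation}
Consequently $\ov{Q_j^2}\ge1/(2\varrho)$. Since $|Q_j(z_i)|\le(Ct)^{n-1}$, this gives $\varrho\ge t^{-C}$.

For $y\in(\gamma,z_+]$, let $\Lambda(y)=\sum_{\gamma_k\le\gamma}(y-\gamma_k)^{-1}$. Then $\Lambda\ge(y-\gamma)^{-1}\ge ct^{-1/4}$ and $Q'/Q=\Lambda+O(1/t)$. Hence
\[
b=(1+o(1))Q^2\Lambda,\qquad
b'=Q^2\Big(2\frac{Q'^2}{Q^2}-\sum_k\frac1{(y-\gamma_k)^2}\Big)\ge(1-o(1))Q^2\Lambda^2\ge\frac b{2(y-\gamma)},
\]
where $o(1)\to0$ as $N\to\infty$. So $b(y)/\sqrt{y-\gamma}$ is positive and increasing on this interval. By \eqref{eq:front}, the sum of $b(z_i)/p$ over $\gamma<z_i\le z_+$ is at least $1-C\kappa$. In particular $b(z_+)\ge2/3$. Using $1-\sqrt{1-g/\varrho}\ge g/(2\varrho)$, we obtain
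\begin{equation}\label{eq:expand}
b[z_-,z_+]\ge\frac1{3\varrho}\quad\text{and}\quad\partial_t\log g\ge\frac1{4\varrho}\qquad\text{whenever }g\le\varrho .
\end{equation}
If instead $g>\varrho$, the sum has only one term and $b(z_+)\ge p(1-C\kappa)$. This cannot happen at a good time, because $w_J\le p-1$. At good times we also have $b(z_+)-b(z_-)\le C\xi$, so \eqref{eq:expand} gives $g\le C\xi\varrho$.

By (a) and \eqref{eq:lin}, $g(2t_1)\ge\exp(-t_1^C)$. By \eqref{eq:expand}, $g$ increases whenever it is below $\varrho\ge t^{-C}$. If $A$ is large, it follows that
\begin{equation}\label{eq:glow}
g\ge\exp(-t_2^{1/5})\qquad\text{on }[t_2,3t_2].
\end{equation}

\smallskip
\emph{Step 5: the two leading particles separate.}
By \eqref{eq:hidden} and the Hardy--Littlewood maximal inequality, there is a good time $t_*\in[t_2,2t_2]$ such that $\int_{t_*}^{t_*+r}\norm{\dot z-w}^2\le Cr/t_2$ for all $r\le t_2$. Let $\varrho_*=\varrho(t_*)$, which is at most $C$. On the window $[t_*,t_*+\varrho_*t_2^{1/4}]$ we then have
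\begin{equation}\label{eq:window}
\int\Big(\norm b\,\norm{\dot z-w}+\frac{\norm b^2}{t_2}\Big)dt=o(\varrho_*).
\end{equation}
In the frame moving at speed $w_J$, the particles of $J$ thus move by $o(\varrho_*)$.

Suppose that $|\varrho-\varrho_*|$ reaches $\varrho_*/2$ in the window. Before it first does so, $\gamma$ crosses, in the moving frame, an interval of length $c\varrho_*$ at distance $c\varrho_*$ from the particles of $J$. The other particles are at distance at least $ct_2$, and $\ov{Q_j^2}\ge c/\varrho_*$. Lemma \ref{lem:id}(e) and \eqref{eq:Pi} bound $|\dot\gamma-w_J|$ during this crossing by $C$ times the integrand of \eqref{eq:window}. The crossing is therefore impossible.

Hence $g\le\varrho\le2\varrho_*$ throughout the window. By \eqref{eq:expand}, $\log g$ increases there by at least $t_2^{1/4}/8$. This contradicts \eqref{eq:glow} and $g\le2\varrho_*\le C$.
\end{proof}

\subsection{Learning the components in order}
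We work under the hypotheses of Theorem \ref{thm:stair}. Neurons with equal initial weights have equal trajectories. So there are $p$ distinct overlaps, and averages are taken over them. Define $P_k$ and $h_k$ from these overlaps, and put
\[
\ell=\norm s,\qquad\lambda=\omega(0)/m,\qquad W=\omega(0)V/\omega .
\]
Then $a=W(s)/\lambda$, and $W$ has bounded derivatives on $I$. Let
\[
|F|_\ell=\max_{j\le p}\ \sup_{|y|\le\sqrt p\,\ell}\ell^j|F^{(j)}(y)|,
\]
and write $O_\ell(X)$ for a function with $|F|_\ell\le CX$. We have $v=\frac{1-s^2}{2\lambda}(W^2\omega/\omega(0))'$ and $\omega/\omega(0)=1+O_\ell(\ell^2)$. Therefore, on $[-\sqrt p\,\ell,\sqrt p\,\ell]$,
\begin{equation}\label{eq:v}
|\lambda v-WW'|+\ell\,|(\lambda v-WW')'|\le C\ell\,|W|_\ell^2 .
\end{equation}

\begin{lem}[Expansion of the residual]\label{lem:exp}
Let $1\le n<p$ and $R\ge1$. Set
\[
\eta=\ell+\lambda\ell^{2-2n}+\ell^{2n+1}/\lambda,\qquad\rho=\frac{\sigma_n\varphi_n}{1+\sigma_n^2h_n/\lambda}.
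\]
If $0<\ell\le c$, $R\eta\le1$ and $h_{n-1}\ge\ell^{2n-2}/R$, then
\begin{gather}
W=\rho\,(1+O(R\eta))P_n+\frac{\lambda\mu_{n-1}}{h_{n-1}}P_{n-1}+O_\ell\big(R\ell(\ell^n+\lambda\ell^{1-n})\big),\qquad
\mu_{n-1}=\frac{\varphi_{n-1}}{\sigma_{n-1}}+O(R\eta),\label{eq:W}\\
\mathcal D_n\le C(h_n/\lambda+R^2\eta),\qquad\mathcal D_{n+1}\le C(\lambda/h_n+R^2\eta).\label{eq:D}
\end{gather}
\end{lem}

\begin{proof}
The roots of $P_k$ lie between the extreme overlaps \cite{Sze}. Hence $|P_k|_\ell\le C\ell^k$ and $\ov{WP_k}=\lambda(\mu_k+O(\ell))$. Since $h_{k+1}\le\ov{s^2P_k^2}\le p\ell^2h_k$, we have $h_k\ge c\ell^{2k}/R$ for $k<n$. The projection $\mathsf PF=\sum_{k<n}\ov{FP_k}\,P_k/h_k$ thus satisfies $|\mathsf PF|_\ell\le CR|F|_\ell$, and
\[
\mathsf PW=\lambda\mu_{n-1}P_{n-1}/h_{n-1}+O_\ell(R\lambda\ell^{2-n}).
\]
Let $w_n=W^{(n)}(0)/n!$, which is bounded. Taylor's formula gives
\[
W-\mathsf PW=w_nP_n+O_\ell(R\ell^{n+1}),\qquad\ov{WP_n}=w_nh_n+O(\ell^{2n+1}).
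\]
In particular $|W|_\ell\le CR(\ell^n+\lambda\ell^{1-n})$ and $\mu_n=w_nh_n/\lambda+O(\eta)$.

The $k$-th Taylor coefficient of $V=(1+O_\ell(\ell^2))W$ is $\sigma_k(\varphi_k-\sigma_k\mu_k)$. By the bound on $|W|_\ell$, it is $O(R\eta)$ for $k<n$ and $w_n+O(R\eta)$ for $k=n$. Combined with the formula for $\mu_n$, this gives $w_n=\rho(1+O(R\eta))$, which proves \eqref{eq:W}.

With $y=\sigma_n^2h_n/\lambda$, we also get $\sigma_n\mu_n=\varphi_ny/(1+y)+O(R\eta)$. For $k>n$ we have $|\mu_k|\le(\sqrt p\,\ell)^k\norm{W(s)}/\lambda\le CR\eta$. Finally $\lambda\ov{a^2}=\norm{W(s)}^2/\lambda\le Cy/(1+y)^2+CR^2\eta$. These bounds give \eqref{eq:D}.
\end{proof}

\begin{lem}[Growth phase]\label{lem:grow}
Let $1\le n<p$, let $R\ge\log^2m$ be bounded by a polylog, and put $\zeta=\lambda\ell^{1-2n}+\ell^{2n+1}/\lambda$. Suppose that at some time after $t_0$,
\[
\lambda^{\frac1{2n-1}}R^4\le\ell\le\lambda^{\frac1{2n}}R^{-4},\qquad h_n\ge2\ell^{2n}/R .
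\]
Then $\ell$ increases until it reaches $\lambda^{1/(2n+1)}R^{-4}$. Throughout this phase, for every gap $g$,
\[
h_n\ge\frac{\ell^{2n}}R,\qquad\frac{c\zeta}R\le\frac{dt}{d\ell}\le CR\zeta,\qquad\Big|\frac{d\log g}{d\log\ell}\Big|\le CR .
\]
Moreover $\mathcal D_n\le CR^{-2}$ while $\ell\le\lambda^{1/2n}R^{-2}$, and $\mathcal D_{n+1}\le CR^{-2}$ once $\ell\ge\lambda^{1/2n}R^2$.
\end{lem}

\begin{proof}
We work as long as $h_n\ge\ell^{2n}/R$ and $\ell$ lies in the stated range. There $2\ell\le\zeta\le2R^{-4}$ and $\eta\le2\zeta$, and Lemma \ref{lem:exp} applies with $pR$ in place of $R$. Since $|\rho|\ge c/(1+\ell^{2n}/\lambda)$, it gives $W=\rho(P_n+O_\ell(R\zeta\ell^n))$. The same lower bound gives $\rho^2\ell^{2n-1}/\lambda\ge c/\zeta$, so the errors of Lemma \ref{lem:slow} can be absorbed. With \eqref{eq:v} we obtain
\[
\dot s=\frac{\rho^2}\lambda\big(P_nP_n'(s)+O(R\zeta\ell^{2n-1})\big),\qquad|\partial_t\log g|\le C\frac{\rho^2}\lambda\ell^{2n-2}.
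\]
As $h_n$ is the minimum of $\ov{P^2}$ over monic $P$ of degree $n$, we have $\dot h_n=2\ov{P_nP_n'\dot s}$. Orthogonality gives $\ov{sP_nP_n'}=nh_n$, so $\norm{P_nP_n'}\ge nh_n/\ell\ge\ell^{2n-1}/R$. It follows that
\[
\ell\dot\ell=\frac{\rho^2}\lambda nh_n\big(1+O(R^2\zeta)\big),\qquad
\dot h_n\ge\frac{2\rho^2}\lambda\frac{n^2h_n^2}{\ell^2}\big(1-CR^2\zeta\big).
\]
Thus $\ell$ increases and $d\log h_n/d\log\ell\ge2n-CR^2\zeta$. Since $\int\zeta\,d\ell/\ell\le CR^{-4}$, the ratio $h_n/\ell^{2n}$ never falls to $1/R$.

With $y=\sigma_n^2h_n/\lambda$, the first identity shows that $dt/d\ell$ is comparable to $\ell(y+1/y)$. This lies between $c\zeta/R$ and $CR\zeta$. The same identity gives the bound on the gaps. The last assertion follows from \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stair}]
Set $T_0^+=t_0$. We show by induction on $n$ that the hypotheses of Lemma \ref{lem:grow} are met, for some $R=R_n$, by time $\lambda^{1/(2n-1)}$ times a polylog. We also show that all gaps are then at least $\exp(-\mathrm{polylog})$.

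\smallskip
\emph{The first phase.}
While $\ell\le\lambda^{2/3}$, Lemma \ref{lem:exp} applies with $n=R=1$. Between the extreme overlaps it gives $W=O(\ell+\lambda)$ and $W'=\sigma_1\varphi_1+o(1)$. Hence $\lambda v'=\sigma_1^2\varphi_1^2+o(1)$ there, and $\ov v=\mu_0W'(0)+o(1)=O(1)$. The gaps start above $m^{-C}$ and grow at an exponential rate of at least $c/\lambda$. So $\ell$ reaches $\lambda^{2/3}$ by time $C\lambda\log m$. At that time $|\ov s|\le C\lambda\log m$, so $h_1=\ell^2-\ov s^2\ge\ell^2/2$, and we take $R_1=\log^2m$. Throughout this phase $\mathcal D_1\le C\lambda^{1/3}$.

\smallskip
\emph{The bottleneck.}
Let $2\le n<p$. At the end of the growth phase of order $n-1$, we have $\ell=\lambda^{1/(2n-1)}R_{n-1}^{-4}$ and $h_{n-1}\ge\ell^{2n-2}/R_{n-1}$. Integrating the bounds of Lemma \ref{lem:grow} shows that the gaps are at least $\exp(-\mathrm{polylog})$, and that the time is at most $\lambda^{1/(2n-1)}$ times a polylog. Define the real number $\theta$ by
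\[
\theta^{2n-1}=\frac{\lambda\varphi_{n-1}}{\sigma_{n-1}\sigma_n\varphi_n}.
\]
Put $z=s/\theta$, sorted in increasing order. Restart time, in units of $\lambda/(\sigma_n\varphi_n\theta^{n-1})^2$. This unit is of order $\lambda^{1/(2n-1)}$.

As long as $\norm z$ and $1/h_{n-1}(z)$ are bounded by any given polylog, \eqref{eq:W} shows that $W(\theta\,\cdot)/(\sigma_n\varphi_n\theta^n)-Q$ is at most $\lambda^{1/(2n-1)}$ times a polylog, in $C^2$ norm on $[z_1,z_p]$. By \eqref{eq:v} and Lemma \ref{lem:slow}, $z$ is then a $\lambda^{1/2n}$-solution of \eqref{eq:ideal}. By \eqref{eq:D}, $\mathcal D_n\le\lambda^{1/2n}$.

The initial conditions of Proposition \ref{prop:blow} hold with $N$ a sufficiently large polylog. Let $T=N^B$ and $R_n=2T^{2n}$, and run the flow until $\ell=\lambda^{1/(2n-1)}R_n^4$. By part (a) of the proposition and continuity, $1/h_{n-1}(z)$ stays bounded by a polylog, so $z$ remains a $T^{-1}$-solution. By part (b), this value of $\ell$ is reached within $T$ units of time. By part (c), we then have $h_n\ge2\ell^{2n}/R_n$. By part (a) again, the gaps are still at least $\exp(-\mathrm{polylog})$. This completes the induction.

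\smallskip
\emph{Conclusion.}
Let $T_n^\pm$ be the times in the growth phase of order $n$ at which $\ell=\lambda^{1/2n}R_n^{\pm2}$. Integrating $dt/d\ell\le CR_n\zeta$ gives the two upper bounds in (a). The first doubling of $\ell$ in this phase takes time at least $c\lambda\ell^{2-2n}/R_n$, which gives the lower bound. The bound on $\mathcal D_n$ in (b) has been checked in each phase. The bound on $\mathcal R$ follows by the triangle inequality in $L^2$.

For (c) we return to the true output weights. Let $G(s)=\sum_{k\ge p}\sigma_k\varphi_ks^k$. Then
\[
\mathcal L=\frac12\sum_{k\ge p}\varphi_k^2+\frac12\mathcal D_p-\ov{aG(s)},\qquad|\ov{aG(s)}|\le C\mathcal D_p^{1/2}.
\]
Evaluating at $T_{p-1}^+$ and using that $\mathcal L$ decreases gives the first bound. Next, replace $G$ by its interpolation polynomial of degree less than $p$ at the $p$ overlaps. Its coefficients are $O(\ell)$ by Newton's formula, and $\mu_0,\dots,\mu_{p-1}$ are bounded. So $|\ov{aG(s)}|\le C\ell\le C\sqrt t$ by \eqref{eq:diss}, and the second bound follows.
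\end{proof}

\subsection{Learning the whole link function}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Fix $\alpha>0$, on which the constants may now depend. By Lemma \ref{lem:slow} we can label the overlaps so that $s_1<\dots<s_m$ for $t\ge t_0$. Let $\nu=\sum_iZ(s_i)\delta_{s_i}$. Then
\begin{equation}\label{eq:nu}
\mu_k=\nu\big(s^k/\sqrt\omega\big),\qquad\sum_iZ(s_i)^2=\frac1m\ov{a^2\omega(s)}\le C .
\end{equation}

\emph{Step 1: compactness.}
At $a^*$, the loss equals $\frac12\sum_k\varphi_k(\varphi_k-\sigma_k\mu_k)$. When it is at least $\alpha/2$, the sequence $(\varphi_k-\sigma_k\mu_k)_k$ therefore lies in a fixed weakly compact subset of $\ell^2(\mathbb N)$ that does not contain $0$. By the hypotheses on $\sigma$ and $\tau$, $Z$ then lies in a compact family of holomorphic functions on a complex neighbourhood of $[-1,1]$, none of which vanishes identically. Hurwitz's theorem and a finite covering give an integer $n_0\ge1$ and a factorization
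\[
Z(s)=Y(s)\prod_{j=1}^n(s-\gamma_j),\qquad n\le n_0 .
\]
Here the $\gamma_j\in\mathbb C$ are bounded, and $Y$ and $1/Y$ are bounded in $C^{n_0+2}([-1,1])$.

Let $x_j$ be the point of $[-1,1]$ nearest to $\gamma_j$, so that $\prod_j|s-x_j|\le C|Z(s)|$. Given a function $\psi$, let $q$ be the Hermite interpolation polynomial of $\psi\sqrt\omega$ at the $x_j$. Then $|\psi-q/\sqrt\omega|\le C\norm\psi_{C^{n_0}}|Z|$, and \eqref{eq:nu} gives
\begin{equation}\label{eq:dist}
|\nu(\psi)|\le C\norm\psi_{C^{n_0}} .
\end{equation}
Set $\beta=1/(16n_0)$, and suppose that $\mathcal L(m^{-\beta})>\alpha$ along a sequence of $m$. The above then applies on $[t_0,m^{-\beta}]$.

\smallskip
\emph{Step 2: entropy production.}
Let $S=\frac1m\sum_{i<m}\log(s_{i+1}-s_i)$ and $\mathcal I=\sum_i(1-s_i^2)Z'(s_i)^2$. We have $|v'|+|v''|\le Cm$, and the gaps add up to at most $2$. By Lemma \ref{lem:slow} and \eqref{eq:dist},
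\[
\dot S=\frac1m\sum_iv'(s_i)+O(1)=\mathcal I+\nu\big(((1-s^2)Z')'\big)+O(1)=\mathcal I+O(1).
\]
Since $S(t_0)\ge-C\log m$ and $S\le\log2$, we get $\int\mathcal I\,dt\le C\log m$. Also $\int\norm v^2dt\le C$ by \eqref{eq:diss}. So there is $t\in[m^{-2\beta},m^{-\beta}]$ with $t(\norm v^2+\mathcal I/\log m)\le C/\log m$. We fix this time. By \eqref{eq:diss},
\begin{equation}\label{eq:time}
\norm v^2+\mathcal I\le Cm^{2\beta},\qquad\norm s\to0,\qquad\norm s\,\norm v\to0 .
\end{equation}

\emph{Step 3: the force vanishes.}
We claim that $\ov{|v|}\to0$. The particles with $|Z(s_i)|>m^{-1/4}$ number at most $C\sqrt m$, so they contribute at most $Cm^{-1/4}\norm v\to0$. Let $X$ be the set of the remaining overlaps, and let $\pi=\sum_i(1-s_i^2)Z(s_i)^2\delta_{s_i}$. By Cauchy--Schwarz, the contribution of $X$ is at most $(\pi(X)\mathcal I)^{1/2}$.

Each point of $X$ is within $r=Cm^{-4\beta}$ of some $\gamma_j$. Let $\psi(s)$ be the length of the part of $\bigcup_j[\Re\gamma_j-r,\Re\gamma_j+r]$ lying to the left of $s$. Then $\psi$ is nondecreasing and $0\le\psi\le Cr$. By \eqref{eq:dist}, the numbers $J_j=\int(s-\gamma_j)^{-1}d\pi$ are bounded. Since $Z'/Z=\sum_j(s-\gamma_j)^{-1}+O(1)$,
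\[
\ov{\psi v}=\int\psi\frac{Z'}Z\,d\pi=\sum_j\int\Re\frac{\psi(s)-\psi(\Re\gamma_j)}{s-\gamma_j}\,d\pi+O(r).
\]
Each integrand on the right is nonnegative. Where $|s-\gamma_j|\le r$, it equals $1-(\Im\gamma_j)^2/|s-\gamma_j|^2$. This case requires $|\Im\gamma_j|\le r$, and then
\[
\int\frac{(\Im\gamma_j)^2}{|s-\gamma_j|^2}\,d\pi=\Im\gamma_j\,\Im J_j=O(r).
\]
Hence $\pi(X)\le\ov{\psi v}+Cr\le Cr(1+\norm v)\le Cm^{-3\beta}$. By \eqref{eq:time}, the claim follows.

\smallskip
\emph{Step 4: the limit.}
Along a subsequence, $Z$ converges to a nonzero holomorphic function, and $\nu$ converges weakly in the dual of $C^{n_0}([-1,1])$. We keep the same letters for the limits. By Step 3, \eqref{eq:nu} and $\norm s\to0$,
\begin{equation}\label{eq:limit}
(1-s^2)Z'\,\nu=0,\qquad Z(0)=0,\qquad\sqrt\omega\,Z=\sum_k\sigma_k\Big(\varphi_k-\sigma_k\,\nu\big(s^k/\sqrt\omega\big)\Big)s^k .
\end{equation}
So $Z$ is not constant, and $\nu$ is a finite combination of Dirac masses and their derivatives. Let $e$ be a point of its support with $Z(e)\ne0$. By \eqref{eq:nu}, only a bounded number of particles lie near $e$. Thus $\nu=kZ(e)\delta_e$ near $e$, for some positive integer $k$.

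We now count the real parameters describing $\nu$ and the conditions on $Z$. We do so at the origin and at each other point $e$ of the support. At a zero of $Z$ of order $k$, the first equation in \eqref{eq:limit} allows $\nu$ to have $k-1$ coefficients in the interior and $k$ coefficients at $\pm1$.
\begin{center}
\begin{tabular}{lll}
point & parameters & conditions\\\hline
$0$, a zero of order $k$ & $k-1$ coefficients & $Z^{(j)}(0)=0$ for $j<k$\\
interior zero $e\ne0$ of order $k$ & $e$ and $k-1$ coefficients & $Z^{(j)}(e)=0$ for $j<k$\\
zero $e=\pm1$ of order $k$ & $k$ coefficients & $Z^{(j)}(e)=0$ for $j<k$\\
interior $e$ with $Z(e)\ne0$ & $e$ and a mass $q$ & $Z(e)=q/k$, $Z'(e)=0$\\
$e=\pm1$ with $Z(e)\ne0$ & a mass $q$ & $Z(e)=q/k$
\end{tabular}
\end{center}
There are countably many patterns of points and integers. A pattern with $D$ parameters imposes $D+1$ conditions, and these form a Hermite interpolation problem for $\sqrt\omega\,Z$.

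Fix a pattern and $(\varphi_k)_{k>D}$. By \eqref{eq:limit}, the conditions determine the polynomial $\sum_{k\le D}\sigma_k\varphi_ks^k$ as a smooth function of the $D$ parameters. So $(\varphi_0,\dots,\varphi_D)$ lies in a Lebesgue null subset of $\mathbb R^{D+1}$. If the parameters are restricted to a compact set on which the points stay distinct, the corresponding set of links is closed and has null sections. It is therefore nowhere dense, and it is null for the laws in (a) by Fubini's theorem.

Let $\mathcal N$ be the union of these sets over all patterns and a countable exhaustion of their parameters, together with $\{\varphi_1=0\}$. It satisfies (a), and we have shown that the conclusion of (b) can only fail for $\varphi\in\mathcal N$.
\end{proof}

\appendix
\section{Auxiliary results on the idealized system}
Let $2\le n<p$, and let $Q$ and $b$ be as in \eqref{eq:ideal}. Put $\Pi=\ov{Q^2}=h_n+1/h_{n-1}$ and $g_k=z_{k+1}-z_k$. Let $\Sigma$ be the sum of the roots of $P_n$, so that $|\Sigma|\le n\sqrt p\,\norm z$.

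\begin{lem}\label{lem:id}
\begin{enumerate}
\item[(a)] $Q$ has $n$ simple real roots $\gamma_j$. The polynomials $Q_j=Q/(\cdot-\gamma_j)$ satisfy $\ov{QQ_j}=1$, and $\ov{Q_jQ_k}=0$ for $j\ne k$. Each interval $(\gamma_j,\gamma_j+\Pi]$ contains a particle, and each particle is within $(p\Pi)^{1/2n}$ of a root.
\item[(b)] The function $E=\frac12\Pi+\sum_j\gamma_j=\frac12h_n+\Sigma-\frac1{2h_{n-1}}$ satisfies $\dot E=\ov{b\dot z}$ along any $C^1$ curve. Moreover
\[
\ov b=n,\qquad\ov{zb}=E+\big(n-\tfrac12\big)\Pi=2nE-(2n-1)\sum_j\gamma_j .
\]
\item[(c)] $\Pi\le C\norm b^2$.
\item[(d)] Let $F_k=\frac1p\sum_{i>k}b(z_i)$, and let $N_k$ be the number of roots larger than $(z_k+z_{k+1})/2$. Then $0\le F_k-N_k\le2n\Pi/g_k$.
\item[(e)] Along any $C^1$ curve and for any real number $w$,
\[
(\dot\gamma_j-w)\,\ov{Q_j^2}=\ov{\Big(\frac{2b}{z-\gamma_j}-Q_j^2\Big)(\dot z-w)} .
\]
\end{enumerate}
\end{lem}

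\begin{proof}
(a) For a polynomial $q$ of degree less than $n$, $\ov{Qq}$ is the coefficient of degree $n-1$ of $q$. Suppose that $\gamma$ is a nonreal or multiple root, and take $q=Q/|\cdot-\gamma|^2$. Then $\ov{|z-\gamma|^2q^2}=0$, which is impossible for $p>n$ distinct points. (This is the classical argument for quasi-orthogonal polynomials \cite{Sze}.) The two identities follow by taking $q=Q_j$ and $q=Q_j/(\cdot-\gamma_k)$. The last two assertions follow from $\ov{Q^2/(z-\gamma_j)}=1$ and $Q(z_i)^2\le p\Pi$.

(b) The two expressions for $E$ agree because $\sum_j\gamma_j=\Sigma-1/h_{n-1}$. View $\frac12\ov{Q^2}+\sum_j\gamma_j$ as a function of the particles and the roots. Its derivative in $\gamma_j$ is $1-\ov{QQ_j}=0$, so $\dot E=\ov{b\dot z}$. Since $b=\sum_jQQ_j$, we have $\ov b=n$ and $\ov{zb}=n\Pi+\sum_j\gamma_j$.

(c) Let $r=(p\Pi)^{1/2n}$, and let $\psi(y)$ be the length of the part of $\bigcup_j[\gamma_j-r,\gamma_j+r]$ to the left of $y$. All divided differences of $\psi$ are nonnegative. For each particle, $\psi[z_i,\gamma_j]=1$ for some $j$. Hence
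\[
2nr\norm b\ge\ov{\psi b}=\sum_j\psi(\gamma_j)+\sum_j\ov{Q^2\psi[z,\gamma_j]}\ge\Pi .
\]
So $\Pi\le C\norm b^{2n/(2n-1)}$, and we conclude with $\norm b\ge n$.

(d) We have $F_k=\sum_j\frac1p\sum_{i>k}Q(z_i)^2/(z_i-\gamma_j)$. If $\gamma_j$ is at most the midpoint, its term lies in $[0,2\Pi/g_k]$. Otherwise, by (a), its term equals $1+\frac1p\sum_{i\le k}Q(z_i)^2/(\gamma_j-z_i)$, which lies in $[1,1+2\Pi/g_k]$.

(e) Differentiate the identity $\ov{Q^2/(z-\gamma_j)}=1$. Its derivative in $\gamma_j$ is $-\ov{Q_j^2}$, and its derivative in another root $\gamma_k$ is $-2\ov{Q_jQ_k}=0$. This gives the formula for $w=0$. The general case follows from $\ov{b/(z-\gamma_j)}=\ov{Q'Q_j}=\ov{Q_j^2}$.
\end{proof}

\section{An approximation result for the second layer}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:slow}]
We work while $s\in I^m$, so that $\omega(s_i)\ge c$. The bound on the loss gives $\norm a+\norm{a^*}\le C\sqrt m$. Hence $|a_i|+|\dot s_i|\le Cm$.

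\smallskip
\emph{The output weights.}
Let $M$ be the symmetric matrix with entries $(U(s_is_j)+\omega(s_i)\delta_{ij})/m$. Then $M\ge c/m$ and $Ma^*=V_0(s)$. Differentiating this equation gives $\norm{\dot a^*}\le Cm^{5/2}$. The error $e=a-a^*$ solves $\eps\dot e=-Me-\eps\dot a^*$, so
\[
\norm e\le C\sqrt m\,\exp(-ct/(m\eps))+C\eps m^{7/2}.
\]
Let $t_1=C_1m\eps\log m$ with $C_1$ large, and put $t_0=2t_1$. For $t\ge t_1$, both $\max_i|e_i|$ and $\norm{V-V^*}_{C^2}$ are at most $C\eps m^4$.

The function $A=mV^*/\omega$ satisfies $a_i^*=A(s_i)$, $\norm A_{C^2(I)}\le Cm$ and $\norm{\partial_tA}_{C^1(I)}\le Cm^{7/2}$. Equation \eqref{eq:red} reads
\begin{align}
\eps\dot a_i&=(V-V^*)(s_i)-\omega(s_i)e_i/m,\label{eq:B1}\\
\dot s_i-v(s_i)&=(1-s_i^2)\Big(A\,(V-V^*)'+e_iV'-e_i\frac{2A+e_i}{2m}\,\omega'\Big)(s_i).\label{eq:B2}
\end{align}
So $|\dot s_i-v(s_i)|\le C\eps m^5\le Cm^{-2}$ for $t\ge t_1$.

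\smallskip
\emph{The initial layer.}
On $[0,t_0]$ we have $|s_i|\le Cmt_0\le m^{-4}$. In this range $V'=\sigma_1\varphi_1+o(1)$ and $\omega'=o(1)$. Fix a pair with $a_j(0)-a_i(0)=\Delta>0$, and write $a_j-a_i=\Delta y_1$ and $s_j-s_i=m\eps\sigma_1\varphi_1\Delta y_2$. In the time variable $t/(m\eps)$, equation \eqref{eq:red} gives
\[
y_1'=-\omega(s_j)y_1+O(m^2\eps)y_2,\qquad y_2'=(1+o(1))y_1+O(m^2\eps)y_2,
\]
with initial value $(1,0)$. The time interval has length $2C_1\log m$, and $m^2\eps\le m^{-5}$. Gr\"onwall's lemma gives $c\le y_2\le C$ and $|y_1|\le Cm^2\eps$ for $t\in[t_1,t_0]$. On that interval, therefore, $|s_j-s_i|\ge m^{-C}$ and $|a_j-a_i|\le Cm|s_j-s_i|$.

\smallskip
\emph{The gaps.}
Let
\[
e_{ij}=\frac{e_j-e_i}{s_j-s_i}=\frac{a_j-a_i}{s_j-s_i}-A[s_i,s_j],
\]
so that $|e_{ij}(t_1)|\le Cm$. For $t\ge t_1$, as long as $s_i\ne s_j$ and $|e_{ij}|\le m^2$, take differences in \eqref{eq:B2} and then in \eqref{eq:B1}. Using $|v'|\le Cm$, we find
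\[
\partial_t\log|s_j-s_i|=v[s_i,s_j]+O\big(|e_{ij}|+\eps m^5\big),\qquad
\dot e_{ij}=-\frac{\omega(s_j)}{m\eps}\,e_{ij}+O(m^4).
\]
The second equation gives $|e_{ij}|\le Cm\exp(-c(t-t_1)/(m\eps))+C\eps m^5$. The first then shows that the gap cannot close, so both conditions persist. For $t\ge t_0$ we obtain $|e_{ij}|\le Cm^{-2}$, which completes the proof.
\end{proof}

\end{document}
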